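\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Gap}{DualityGap}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lsd}{\lesssim_d}
\newcommand{\lsn}{\lesssim_n}
\newcommand{\gsn}{\gtrsim_n}
\newcommand{\rmp}{RM$^+$}
\newcommand{\excfr}{ExCFR$^+$}
\newcommand{\spcfr}{SPCFR$^+$}

\title{Last-Iterate Convergence of Smoothed Regret Matching\\
Can Take Exponential Time in Extensive-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

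\begin{document}
\maketitle

\begin{abstract}
Extragradient \rmp{} and Smooth Predictive \rmp{} converge in the last iterate in matrix games. We study them inside counterfactual regret minimization (CFR), in two-player zero-sum games with perfect recall, with simultaneous updates and a constant step size $\eta$. Our main result is a lower bound. For every large $n$ and every $\eta$, there is a game of size $\poly(n)$, in which each player moves at most twice, where the duality gap from the uniform start is at least $\min\{\eta,1/\eta\}/\poly(n)$ at some iteration $t\ge 2^n$. The same holds for CFR with local extragradient or optimistic gradient steps, although these methods have an $O(1/\sqrt t)$ last-iterate rate when run on the whole strategy polytope. We also prove two positive results for the two regret matching algorithms, when $\eta$ is below an inverse polynomial in the game size $d$. In every game the realization plans converge to a Nash equilibrium, and the best of the first $T$ iterates has gap at most $\poly(d)/(\eta T^{1/12})$, with no condition number. The lower bound comes from an explicit travelling pulse that the reach probabilities of the game tree accelerate exponentially.
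\end{abstract}

\section{Introduction}

Large extensive-form games (EFGs) are usually solved by counterfactual regret minimization (CFR) \citep{zinkevich}, which places a separate learner at each information set. The learner is typically Regret Matching$^+$ (\rmp) \citep{tammelin} or a predictive version of it \citep{farina21}. The classical guarantees concern the average strategy. One would also like to trust the current strategy, which is cheaper to store and is sometimes better \citep{bowling}.

For matrix games, \citet{cai25} showed that this is possible after smoothing. The algorithms Extragradient \rmp{} (ExRM$^+$) and Smooth Predictive \rmp{} (SPRM$^+$) of \citet{farina23} converge in iterates, and their best iterate has gap $O(1/\sqrt T)$. They asked whether these results carry over to CFR. Iterate convergence in matrix games has since been established for scale-invariant and alternating variants \citep{sullins,nguyen,lihuang}. For EFGs, last-iterate guarantees are known for optimistic mirror descent on the sequence form \citep{lee} and for CFR on regularized games \citep{liu}. The closest work is that of \citet{zhang}. They observe that CFR satisfies a weighted Minty condition, and prove constant regret and $O(1/\sqrt T)$ best-iterate convergence for scale-invariant learners. Their theorem assumes a full-reach equilibrium, and its constants depend on the game.

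A guarantee for large games should be polynomial in the size of the game and free of condition numbers. Outside CFR such guarantees exist: the extragradient (EG) and optimistic gradient (OG) algorithms have an $O(1/\sqrt t)$ last-iterate rate on any compact convex domain \citep{cai22,gorbunov}. Optimistic multiplicative weights has no such rate, because it does not forget old losses \citep{cai24,caisep}. That obstruction does not suggest any difficulty for \rmp{} or OG, whose projections discard negative regret.

We study the CFR versions of ExRM$^+$ and SPRM$^+$, which we call \excfr{} and \spcfr. Throughout, games are two-player zero-sum with perfect recall and payoffs in $[-1,1]$, updates are simultaneous, the step size $\eta$ is constant, and $d$ is the total number of actions. Our {\bf main results} are the following.

\begin{enumerate}[leftmargin=*]
\item {\bf An exponential lower bound for the last iterate.} On games of size $\poly(n)$ with two moves per player, the gap can be as large as $\min\{\eta,1/\eta\}/\poly(n)$ after $2^n$ iterations (Theorem~\ref{thm:lower}). Hence, for step sizes with $\eta,1/\eta\le\poly(d)$, no bound of the form $\poly(d)/t^{c}$ holds for any $c>0$. The theorem also covers CFR with EG or OG at each information set, so the slowdown is caused by the CFR decomposition itself.

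\textbf{Technique:} CFR weights each information set by the probability of reaching it, which makes its geometry slightly non-Euclidean. We use this to double the speed of a travelling pulse $\Omega(n)$ times while its amplitude only halves. We then build a game that forces the iterates to follow the pulse. The idea of moving energy to ever faster scales comes from cascade constructions for nonlinear PDEs \citep{ckstt,tao}; we use no result from that literature.

\item {\bf Asymptotic convergence in every game.} If $\eta$ is below a fixed inverse polynomial in $d$, the realization plans of both algorithms converge to a single Nash equilibrium (Theorem~\ref{thm:asym}). No uniqueness, full-reach assumption or regularization is needed.

\item {\bf A polynomial best-iterate rate.} For the same step sizes, the mean gap of the first $T$ iterates, and hence the best one, is at most $\poly(d)/(\eta T^{1/12})$ (Theorem~\ref{thm:best}). The proof uses the algorithm's own average strategy in place of a Minty point.
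\end{enumerate}

Thus, with a suitable inverse-polynomial step size, these algorithms find an approximate equilibrium in polynomial time and eventually converge, but they can lose that accuracy again exponentially late.

\section{Preliminaries on Smoothed CFR$^+$}\label{sec:prelim}

\paragraph{Notation.} We write $\nm{\cdot}$ for the $\ell_2$ norm, $[\cdot]^+$ for the positive part, and $\one$ for the all-ones vector. Let $d\ge2$ be the number of pairs (information set, action) of both players. We write $X\lsd Y$ if $X\le d^{C}Y$ for an absolute constant $C$.

A behavioral profile $\sigma$ assigns a distribution $\sigma_I$ to each information set $I$. Its \emph{realization plan} $\pi=(x,y)$ has blocks $\pi_I=\pi(I)\sigma_I$, where $\pi(I)$ is the product of the owner's action probabilities on the way to $I$. The game is $\min_x\max_y x^\top Ay$ \citep{vonstengel}, and $\Gap(\pi)=\max_{y'}x^\top Ay'-\min_{x'}x'^\top Ay$.

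Let $\ell_I(\sigma)$ be the vector of counterfactual losses at $I$. Its entries are bounded in absolute value by the largest absolute payoff. It depends on the owner's strategy only strictly below $I$, and it is linear and $d^{O(1)}$-Lipschitz in the opponent's plan. If $\sigma'$ differs from $\sigma$ only for the owner of $I$, induction on the tree gives the usual decomposition \citep{zinkevich}
\begin{equation}\label{eq:decomp}
\ip{\sigma'_I,\ell_I(\sigma')}-\ip{\sigma_I,\ell_I(\sigma)}=\sum_{J\succeq I}\pi'(I\to J)\ip{\sigma'_J-\sigma_J,\ell_J(\sigma)}.
\end{equation}
Here $J$ ranges over the owner's information sets at or below $I$, and $\pi'(I\to J)$ is the owner's probability under $\sigma'$ of playing from $I$ to $J$.

\paragraph{The regret operator.} As in \citet{cai25}, let $\Delta_\ge=\{u\ge0:\nm u_1\ge1\}$, $g(u)=u/\nm u_1$, and $f(\sigma_I,\ell)=\ell-\ip{\sigma_I,\ell}\one$. A state $z$ has a block $z_I\in\Delta_\ge$ for each $I$, and $g$ acts blockwise. Put $F_I(z)=f(g(z_I),\ell_I(g(z)))$, so that $\ip{F_I(z),z_I}=0$. If $g(z)$ has plan $(x,y)$, then \eqref{eq:decomp} gives, for every plan $\pi'=(x',y')$,
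\begin{equation}\label{eq:minty}
\sum_{I\text{ of player 1}}\ip{F_I(z),x'_I}=(x'-x)^\top Ay,\qquad \ip{F(z),\pi'}=x'^\top Ay-x^\top Ay'.
\end{equation}
In particular $\ip{F(z),\pi'}\le0$ if $\pi'$ is an equilibrium. This is the weighted Minty condition of \citet{zhang}, except that the weights $\pi'(I)$ may vanish.

\paragraph{\excfr{} and \spcfr.} Algorithm~\ref{alg} defines both methods. Predictions are computed from the leaves up, as in predictive CFR \citep{farina21}. In a matrix game the two methods are exactly ExRM$^+$ and SPRM$^+$. Projecting onto the simplex instead of $\Delta_\ge$ gives CFR with local EG or OG steps, which we call the \emph{gradient variants}.

\begin{algorithm}[ht]
\caption{Extragradient CFR$^+$ (\excfr) and Smooth Predictive CFR$^+$ (\spcfr)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input}: step size $\eta>0$ and a behavioral profile $w^0=z^{-1}$
\FOR{$t=0,1,\dots$}
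\STATE $m^t=w^t$ for \excfr, and $m^t=z^{t-1}$ for \spcfr
\FOR{each $I$, after its owner's information sets below it}
\STATE $\hat\ell^t_I=$ counterfactual loss when the owner plays $g(z^t)$ below $I$ and the opponent plays $g(m^t)$
\STATE $\hat F^t_I=f(g(m^t_I),\hat\ell^t_I)$ and $z^t_I=\Pi_{\Delta_\ge}(w^t_I-\eta\hat F^t_I)$
\ENDFOR
\STATE $w^{t+1}_I=\Pi_{\Delta_\ge}(w^t_I-\eta F_I(z^t))$ for all $I$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The current strategy is $\sigma^t=g(z^t)$, with plan $\pi^t$ and losses $\ell^t_I=\ell_I(\sigma^t)$. We call $\eta$ \emph{admissible} if $\eta\le\eta_0:=d^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. With $e_I^{-1}=0$, define
\[
e^t_I=\big(\nm{z^t_I-w^t_I}^2+\nm{w^{t+1}_I-z^t_I}^2\big)^{1/2},\quad
\delta^t=\sum_J\pi^t(J)(e^t_J+e^{t-1}_J),\quad
\Xi^t_I=2\eta^2\nm{F_I(z^t)-\hat F^t_I}^2 .
\]
The next lemma is the standard estimate for optimistic methods \citep{rakhlin}, with the multiplier of the constraint $\nm u_1\ge1$ made explicit. It is proved in Appendix~\ref{app:step}.

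\begin{lemma}[One Step]\label{lem:step}
For every $I$ and $t\ge 0$ the following hold.
\begin{enumerate}[nosep]
\item $w^{t+1}_I=[w^t_I-\eta F_I(z^t)+\nu^t_I\one]^+$ for some $\nu^t_I\ge0$, which is zero unless $\nm{w^{t+1}_I}_1=1$.
\item For every $u\ge0$,
\[\nm{w^{t+1}_I-u}^2\le\nm{w^t_I-u}^2+2\eta\ip{F_I(z^t),u}+2\nu^t_I(1-\nm u_1)-\tfrac12(e^t_I)^2+\Xi^t_I .\]
\item $\nm{\pi^t-\pi^{t-1}}+\nm{\ell^t_I-\hat\ell^t_I}\lsd\delta^t$ and $\Xi^t_I\lsd\eta^2(\delta^t+e^t_I+e^{t-1}_I)^2$.
\item $e^t_I$ is at most $5\eta\sqrt d$ times the largest absolute payoff. So $e^t_I\le1$ if $\eta$ is admissible.
\end{enumerate}
For the gradient variants the same holds with $\nu^t_I\in\R$.
\end{lemma}

\section{An Exponential Lower Bound for the Last Iterate}\label{sec:lower}

\begin{theorem}[Slow Last-Iterate Convergence]\label{thm:lower}
There is an absolute constant $C$ such that, for every sufficiently large $n$, there is a perfect-recall game tree with at most $n^C$ nodes, in which each player moves at most twice, with the following property. For every $\eta>0$ there are zero-sum payoffs in $[-1,1]$ for which each of \excfr, \spcfr{} and the two gradient variants, started from the uniform profile with step size $\eta$, has an iteration $t\ge2^n$ with
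\[\Gap(\pi^t)\ge\min\{\eta,1/\eta\}\,n^{-C}.\]
\end{theorem}

Two moves are necessary for the gradient variants. With one move per player they are EG and OG on a product of simplices, and the rate of \citet{cai22} applies to admissible steps.

The iterates depend only on the product of $\eta$ and the payoffs. For $\eta>\eta_0$ we can therefore take the game built for $\eta_0$ and multiply its payoffs by $\eta_0/\eta$. So we assume that $\eta$ is admissible.

Throughout this section $\eps=n^{-K}$, where $K$ is a large absolute integer and $n$ is large in terms of $K$. We write $X\lsn Y$ if $X\le n^{C}Y$ with $C$ \emph{independent of $K$}, and use $n^{O(1)}$ in the same sense. One extra factor of $\eps$ therefore beats every hidden factor.

\subsection{An Accelerating Curve}

Let $\Lambda=100n\eps^{-13}$ and $\cJ=\frac1n\mathbb Z\cap[-n,\Lambda+n]$. For $\xi=(r,p,s)\in(\R^{\cJ})^3$ near $0$, let
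\[
h(\xi)=\sum_{j\in\cJ}\Big(\frac{r_j^2}2+\frac{p_j^2}2+\frac{s_j^2}{4(1+p_j)}\Big).
\]
This is a dilated Euclidean function \citep{hoda,farina19}, and it will describe the geometry of CFR on our tree. Near $0$ its Hessian has eigenvalues in $[\frac14,2]$. Its third derivatives are bounded and involve only a single pair $(p_j,s_j)$.

For $\tau\in[0,\Lambda]$ define two pulse shapes and two slowly varying amplitudes:
\begin{align*}
\psi(u)&=ue^{-2u^2/3}, & \Psi(\tau)&=(\psi(\tau-j))_{j\in\cJ}, & a(\tau)&=\eps^{10}(2-\tau/\Lambda),\\
\phi(u)&=ue^{-u^2/2}, & \Phi(\tau)&=(\phi(\tau-j))_{j\in\cJ}, & b(\tau)&=\eps^{11}\tau/\Lambda.
\end{align*}
Dots denote derivatives in $\tau$. The curve $\gamma$, its speed $\omega>0$, and the force $v$ that drives it are
\[
\gamma=\big(a\Psi-a(0)\Psi(0),\;b\Phi,\;b\Phi\big),\qquad
\dot\omega=\frac{8\sqrt2}{27}\,\frac{b^3}{a^2}\,\omega,\qquad
v=\omega\,\dot\theta,\quad\text{where }\theta=\nabla h(\gamma).
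\]
We fix $\omega(\Lambda)$ later. Forces in a zero-sum game obey a monotonicity constraint, which here says that
\[
S(\tau,\tau')=\tfrac12\ip{v(\tau)-v(\tau'),\gamma(\tau')-\gamma(\tau)}
\]
must be nonnegative. For $h=\frac12\nm\cdot^2$ this would prevent $\nm v$ from increasing. Our key lemma shows that the cubic term of $h$ permits exponential growth.

\begin{lemma}[Monotone Acceleration]\label{lem:curve}
The curve has the following properties.
\begin{enumerate}[nosep]
\item $\gamma(0)=0$. The norms $\nm\gamma$ and $\nm{\ddot\gamma}$ are $O(\sqrt n\eps^{10})$, while $\nm{\dot\gamma}$ and $\nm{\gamma(\Lambda-1)}$ are $\Theta(\sqrt n\eps^{10})$. The $p$ and $s$ blocks of $\dot\gamma$ have $\ell_1$ norm $\lsn\eps^{11}$.
\item $\omega$ is nondecreasing, $\omega(\Lambda-1)\ge\omega(\Lambda)/2$, and $\omega(0)\le e^{-2n}\omega(\Lambda)$.
\item $S(\tau,\tau')\gsn\eps^{33}\max\{\omega(\tau),\omega(\tau')\}\min\{(\tau-\tau')^2,1\}$ for all $\tau,\tau'\in[0,\Lambda]$.
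\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_1,f_2$ be fixed functions, each a polynomial times a Gaussian. Poisson summation and Gaussian tail bounds give, uniformly in $\tau_1,\tau_2\in[0,\Lambda]$,
\begin{equation}\label{eq:poisson}
\sum_{j\in\cJ}f_1(\tau_1-j)f_2(\tau_2-j)=n\int_\R f_1(y)f_2(y+\tau_2-\tau_1)\,dy+O(e^{-n}).
\end{equation}
Also $\sum_j|f_1(\tau_1-j)|=O(n)$. Part 1 follows. Part 2 follows from $0\le\dot\omega/\omega\le\eps^{13}$ and $\int_0^\Lambda\dot\omega/\omega\ge\frac{8\sqrt2}{27}\cdot\frac{\eps^{13}\Lambda}{16}>2n$.

For part 3, fix $\tau<\tau_+$ and let $u=\tau_+-\tau$. A subscript $+$ means evaluation at $\tau_+$, and no subscript means evaluation at $\tau$. Call a quantity \emph{negligible} if its absolute value is $\lsn\eps^{35}\omega_+\min\{u^2,1\}$. For curves $X,Y$ put
\[[X,Y]=\ip{\omega X-\omega_+X_+,\;Y_+-Y}.\]
Up to sign, this is the mixed second difference of $\omega(\tau_1)\ip{X(\tau_1),Y(\tau_2)}$ over $[\tau,\tau_+]^2$. Suppose we change the kernel $\ip{X(\tau_1),Y(\tau_2)}$ by a function bounded by $\beta$ together with its derivatives up to order two. Then $[X,Y]$ changes by at most $4\beta\omega_+\min\{u^2,1\}$. In particular the errors in \eqref{eq:poisson} are negligible, and we omit them below.

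\textbullet\ \emph{Expansion.} When $p_j=s_j=y$, we have $\partial_{p_j}h+\partial_{s_j}h=\frac32y-\frac34y^2+O(y^3)$, with an analytic remainder. Writing $\Phi^2$ for the entrywise square, we obtain
\begin{equation}\label{eq:expand}
2S=\big[\tfrac{d}{d\tau}(a\Psi),a\Psi\big]+\tfrac32\big[\tfrac d{d\tau}(b\Phi),b\Phi\big]-\tfrac34\big[b^2\tfrac d{d\tau}\Phi^2,b\Phi\big]+\text{negligible}.
\end{equation}
The discarded terms come from the remainder and from differentiating $b^2$, and for them $\beta\lsn\eps^{44}$.

\textbullet\ \emph{Correlations.} Completing the square gives
\begin{align*}
H(u)&:=\int\psi(y)\psi(y+u)\,dy=\tfrac{\sqrt{3\pi}}{16}(3-2u^2)e^{-u^2/3},\\
B(u)&:=\int\phi(y)^2\phi(y+u)\,dy=\tfrac2{27}\sqrt{\tfrac{2\pi}3}\,u^3e^{-u^2/3}.
\end{align*}
Both $uH'(u)$ and $B'(u)$ are multiples of $u^2(9-2u^2)e^{-u^2/3}$. Comparing constants,
\begin{equation}\label{eq:magic}
B'(u)=-\tfrac{16\sqrt2}{81}\,uH'(u).
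\end{equation}

\textbullet\ \emph{Quadratic terms.} Since $\dot a$ is constant and $H'(0)=0$, the first bracket in \eqref{eq:expand} equals
\begin{equation}\label{eq:quad}
-n\dot a(\omega a+\omega_+a_+)\big(H(0)-H(u)\big)-n\dot a(\omega_+-\omega)(a_+-a)H(u)+n\,aa_+(\omega_+-\omega)H'(u).
\end{equation}
We have $-n\dot a=\eps^{23}/100$ and $H(0)-H(u)=\Theta(\min\{u^2,1\})$. So the first term of \eqref{eq:quad} is at least a positive constant times $\eps^{33}\omega_+\min\{u^2,1\}$. Since $\omega_+-\omega\le\eps^{13}u\,\omega_+$, the second term is negligible.

The second bracket in \eqref{eq:expand} is given by the same formula, with $b$ and the autocorrelation of $\phi$ in place of $a$ and $H$. All three of its terms are negligible, because $b\le\eps^{11}$ and $\dot b\le\eps^{24}$.

\textbullet\ \emph{Cancellation.} As $B'$ is even and $B'(0)=0$, the third term of \eqref{eq:expand} equals $\frac34n(\omega b^2b_++\omega_+b_+^2b)B'(u)$. By \eqref{eq:magic}, its sum with the last term of \eqref{eq:quad} is
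\[
nH'(u)\Big(aa_+(\omega_+-\omega)-\tfrac{4\sqrt2}{27}\,u\,(\omega b^2b_++\omega_+b_+^2b)\Big).
\]
On $[\tau,\tau_+]$, each of $a/\eps^{10}$, $\eps^{10}/a$, $b/\eps^{11}$ and $\omega/\omega_+$ is at most $2$ and varies by at most $\eps^{13}u$. By the equation for $\omega$, both terms in the large parentheses therefore equal $\frac{8\sqrt2}{27}u\,b_+^3\omega_++O(\eps^{46}u^2\omega_+)$. Since $u^2|H'(u)|=O(\min\{u^2,1\})$, the sum is negligible. Only the first term of \eqref{eq:quad} remains, and it dominates all negligible terms.
\end{proof}

\subsection{The Game}

Let $\tau_i=i\eps^{20}$ for $0\le i\le M:=\Lambda\eps^{-20}$, and write $\gamma_i,v_i,\omega_i$ for the values at $\tau_i$. A binary decision has \emph{bias} $u$ if it is played with probabilities $(1\pm u)/2$.

Chance gives the two players independent uniform types. Each player then acts knowing only their own type and moves. The types are:
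\begin{itemize}[nosep,leftmargin=*]
\item For each $j\in\cJ$, a type with one binary decision, of bias $r_j$.
\item For each $j\in\cJ$, a type that continues with probability $(1+p_j)/2$ and otherwise stops. If it continues, it makes a binary decision of bias $q_j$. We put $s_j=(1+p_j)q_j$.
\item $3|\cJ|$ \emph{multiplier} types with one binary decision each, whose biases form a vector $\mu$.
\item One \emph{selector} type with a single decision among $M+1$ groups of $\eps^{-120}$ actions. We let $\lambda_i$ be the total probability of group $i$.
\end{itemize}
The tree has polynomial size and depends only on $n$.

Put $\xi=(r,p,s)$ and $\Gamma\lambda=\sum_i\lambda_i\gamma_i$. The coordinates $(\xi,\mu,\lambda)$ are linear in the weights that a player's plan $x$ gives to terminal sequences. For example, if a two-move type has terminal weights $x_{\rm stop},x_+,x_-$, then $p_j=x_++x_--x_{\rm stop}$ and $s_j=2(x_+-x_-)$. Set
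\[\kappa=\eps^{30}/d^2,\qquad\omega(\Lambda)=\eta\kappa\eps^{60}.\]
Define the gain $\cG(x',x)=-x'^\top Ax$ of a plan $x'$ against a plan $x$ by
\[
\cG(x',x)=\kappa\Big(\ip{\mu,\xi'-\Gamma\lambda'}-\ip{\mu',\xi-\Gamma\lambda}-\tfrac12\sum_{i,k}\lambda'_i\lambda_k\ip{v_i+v_k,\gamma_k-\gamma_i}\Big).
\]
This defines a skew-symmetric $A$ with entries at most $2\kappa$ in absolute value. Dividing by the chance probabilities gives terminal payoffs of absolute value at most $\eps^{30}$.

The multipliers push $\xi$ towards the convex hull of the curve, and the selector supplies the force. This is a game version of the extension of a finite monotone set \citep{debrunner}. The selector's actions are duplicated so that all the selector strategies we use have tiny Euclidean norm.

Let $\chi_i$ be the plan with $\xi=\gamma_i$, $\mu=v_i$, and the selector uniform on group $i$. Let $\sigma_{i,I}$ be its behavioral strategy. Then $\chi_i(I)\in[\frac14,1]$ for all $I$, and substitution gives
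\begin{equation}\label{eq:gain}
\cG(\chi_i,x)=\kappa\Big(\ip{v_i,\gamma_i-\xi}+\sum_k\lambda_kS(\tau_i,\tau_k)\Big).
\end{equation}

\subsection{The Iterates Follow the Curve}

By symmetry the two players have identical iterates. In the rest of this section, sums run over one player's information sets, and $x^t$ is that player's plan, with coordinates $(\xi^t,\mu^t,\lambda^t)$. Define
\[
E^t=\sum_I(e^t_I)^2,\qquad V_i^t=\sum_I\chi_i(I)\nm{w^t_I-\sigma_{i,I}}^2+\tfrac1{32}E^{t-1}.
\]
Since $\eta$ is admissible, Lemma~\ref{lem:step} gives $E^t\le\eps^{60}$ and $\sum_I\Xi^t_I\le(E^t+E^{t-1})/32$. Apply part 2 of that lemma with $u=\sigma_{i,I}$, multiply by $\chi_i(I)$, and sum using \eqref{eq:minty}. For all $i$ and $t$ we get
\begin{equation}\label{eq:fejer}
V_i^{t+1}\le V_i^t-2\eta\,\cG(\chi_i,x^t)-\tfrac1{16}E^t .
\end{equation}

At a binary decision, let $c^t_I\ge 1$ be the sum of the two entries of $w^t_I$, and call their difference the \emph{unnormalized bias}. Denote unnormalized biases by $\tilde r,\tilde p,\tilde q,\tilde\mu$. Let $\tilde s_j=(1+\tilde p_j)\tilde q_j$ and $\tilde\xi=(\tilde r,\tilde p,\tilde s)$. If $r(\tau),p(\tau),q(\tau)$ are the biases of $\gamma(\tau)$, then
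\begin{gather}
V^t_i=D^t(\tau_i)+\tfrac12\nm{\tilde\mu^t-v_i}^2+\nm{w^t_{\rm sel}-\sigma_{i,\rm sel}}^2+\tfrac12\sum_{I\text{ binary}}\chi_i(I)(c^t_I-1)^2+\tfrac1{32}E^{t-1},\label{eq:split}\\
D^t(\tau):=\tfrac12\nm{\tilde r^t-r(\tau)}^2+\tfrac12\nm{\tilde p^t-p(\tau)}^2+\tfrac14\sum_j(1+p_j(\tau))(\tilde q^t_j-q_j(\tau))^2 .\notag
\end{gather}
For $\tilde\xi^t$ near $0$, a direct expansion shows that $D^t$ is the Bregman divergence of $h$:
\[D^t(\tau)=h(\gamma(\tau))-h(\tilde\xi^t)-\ip{\nabla h(\tilde\xi^t),\gamma(\tau)-\tilde\xi^t}.\]

We follow the iterates with a nondecreasing index. Let $M'$ satisfy $\tau_{M'}=\Lambda-1$, and put $i_{-1}=0$. Let $i_t$ be the least $i\ge i_{t-1}$ such that $i=M'$ or $D^t(\tau_{i+1})>D^t(\tau_i)$. Let $T\le\infty$ be the first time with $i_T=M'$. Call a time $t$ \emph{good} if
\[
W^t:=V^t_{i_t}+\tfrac1{32}\sum_{t'<t}E^{t'}\le\eps^{26}.
\]

\begin{lemma}[Local Estimates]\label{lem:local}
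Suppose that $t\le T$ and that the times $0,\dots,t$ are good. Let $i=i_t$.
\begin{enumerate}[nosep]
\item $\nm{\tilde\xi^t-\gamma_i}\lsn\eps^{13}$, \ $c^t_I-1\lsn\eps^{20}$, \ $\nm{\xi^t-\tilde\xi^t}\lsn\eps^{30}$, \ and $\eta\kappa\nm{\xi^t-\Gamma\lambda^t}\le\sqrt{E^t}$.
\item If $\frac1n\le\tau_k-\tau_i\le\frac2n$, then $\cG(\chi_k,x^t)\gsn\kappa\omega_k\eps^{20}$ and $V^t_k\lsn\eps^{20}$.
\item If $t<T$, then $-2\eta\,\cG(\chi_i,x^t)-\frac1{32}E^t\lsn\eta\kappa\omega_i\eps^{40}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} The first bound follows from $D^t(\tau_i)\le\eps^{26}$. Goodness also shows that all unnormalized biases up to time $t$ are $\lsn\eps^{10}$ in absolute value.

Let $t_0\le t$ be the last time with $c^{t_0}_I=1$. From then until time $t-1$ we have $\nu_I=0$. Lemma~\ref{lem:step} with $u=0$ gives
\[(c^t_I)^2\le2\nm{w^t_I}^2\le2\nm{w^{t_0}_I}^2+2\sum_{t'<t}\Xi^{t'}_I\le1+n^{O(1)}\eps^{20}.\]
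Hence normalizing $w^t$ moves $\tilde\xi^t$ by $\lsn\eps^{20}\nm{\tilde\xi^t}\lsn\eps^{30}$. Passing from $g(w^t)$ to $g(z^t)$ adds $O(\sqrt{E^t})=O(\eps^{30})$.

Finally, at a multiplier decision $I$ both entries of $w^{t+1}_I$ are close to $1/2$, so no entry is truncated. Its unnormalized bias therefore changes by $-2\eta\kappa$ times the corresponding entry of $\xi^t-\Gamma\lambda^t$. This change is at most $2e^t_I$ in absolute value, which gives the last bound.

\emph{Part 2.} We have $\ip{\dot\theta,\dot\gamma}\ge\nm{\dot\gamma}^2/4$. With $u=\tau_k-\tau_i$, Taylor's formula and Lemma~\ref{lem:curve} give
\[\ip{\dot\theta(\tau_k),\gamma_k-\gamma_i}\ge\big(\Omega(u)-O(u^2)\big)n\eps^{20}=\Omega(\eps^{20}).\]
Replacing $\gamma_i$ by $\xi^t$ costs $\lsn\eps^{23}$. The first claim follows from \eqref{eq:gain} and $S\ge0$. The second follows from $V^t_i\le\eps^{26}$ and $\sum_I\nm{\sigma_{i,I}-\sigma_{k,I}}^2\lsn\eps^{20}$.

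\emph{Part 3.} Let $L$ be the tangent line to the curve at $\gamma_i$. Put
\[\Delta=\tilde\xi^t-\gamma_i,\qquad\zeta=\ip{\dot\theta(\tau_i),\Delta},\qquad\rho=\operatorname{dist}(\tilde\xi^t,L).\]
Splitting $\Delta$ into components along and orthogonal to $L$ gives $\nm\Delta\lsn\eps^{-10}|\zeta|+\rho$.

Since $t<T$, we have $D^t(\tau_{i+1})>D^t(\tau_i)$. Also $|\ddot D^t|\lsn\eps^{20}$, and the grid spacing is $\eps^{20}$. Thus
\[\ip{\dot\gamma(\tau_i),\nabla h(\tilde\xi^t)-\nabla h(\gamma_i)}=-\dot D^t(\tau_i)\lsn\eps^{40}.\]
Only the $p$ and $s$ blocks of $\nabla h$ are nonlinear. So the left side differs from $\zeta$ by $\lsn\eps^{11}\nm\Delta^2\lsn\eps^{14}|\zeta|+\eps^{24}\rho$. Whatever the sign of $\zeta$, it follows that
\begin{equation}\label{eq:zeta}
\zeta\lsn\eps^{40}+\eps^{24}\rho .
\end{equation}

The strict monotonicity of the curve pays for the term in $\rho$. By Lemma~\ref{lem:curve}, $\operatorname{dist}(\gamma_k,L)\lsn\eps^{10}\min\{(\tau_k-\tau_i)^2,1\}$. The same lemma and the convexity of the distance to $L$ give
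\begin{equation}\label{eq:sharp}
\sum_k\lambda^t_kS(\tau_i,\tau_k)\ge n^{-O(1)}\omega_i\eps^{23}\operatorname{dist}(\Gamma\lambda^t,L)\ge n^{-O(1)}\omega_i\eps^{23}\big(\rho-\nm{\tilde\xi^t-\Gamma\lambda^t}\big).
\end{equation}
By part 1, $\ip{v_i,\xi^t-\gamma_i}\le\omega_i(\zeta+n^{O(1)}\eps^{40})$. Insert this, \eqref{eq:zeta} and \eqref{eq:sharp} into \eqref{eq:gain}. The term $\eps^{23}\rho$ dominates the term $\eps^{24}\rho$, and part 1 bounds $\nm{\tilde\xi^t-\Gamma\lambda^t}$. We obtain
\[-2\eta\,\cG(\chi_i,x^t)\le2\omega_i\sqrt{E^t}+n^{O(1)}\eta\kappa\omega_i\eps^{40}.\]
To finish, use $2\omega_i\sqrt{E^t}\le E^t/32+32\omega_i^2$ and $\omega_i\le\eta\kappa\eps^{60}$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
The time $T$ is finite, and every $t\le T$ is good.
\end{lemma}

\begin{proof}
The uniform start has $\tilde\xi^0=0=\gamma_0$. Hence $i_0=0$ and $W^0=O(\eps^{120})$. Suppose that $0,\dots,t$ are good and $t<T$.

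We first bound the elapsed time. For each integer $l$, the times $t'\le t$ with $\tau_{i_{t'}}\in[\frac ln,\frac{l+1}n)$ form an interval. Take $k$ with $\tau_k=(l+2)/n$. By Lemma~\ref{lem:local}(2) and \eqref{eq:fejer}, $V_k\lsn\eps^{20}$ at the start of this interval, and it falls by $\gsn\eta\kappa\omega_k\eps^{20}$ at each step in the interval. We have $V_k\ge0$ and $\omega_k\ge\omega_{i_{t'}}$, and there are at most $n\Lambda$ intervals. Therefore
\begin{equation}\label{eq:budget}
\sum_{t'\le t}\eta\kappa\,\omega_{i_{t'}}\lsn\eps^{-13}.
\end{equation}
By \eqref{eq:fejer}, Lemma~\ref{lem:local}(3) and \eqref{eq:budget}, the steps of the algorithm increase $W$ by $\lsn\eps^{27}$ in total.

It remains to count the increments of the index. Each is made at a state within $2\eps^{30}$ of a state at a good time. Consider its effect on \eqref{eq:split}. The term $D$ does not increase, by the definition of the index. The multiplier and selector terms change by $O(\eps^{60})$, since $\nm{v_i},\nm{\sigma_{i,\rm sel}}\le\eps^{60}$ and $\nm{\tilde\mu},\nm{w_{\rm sel}}\le1$. The weights $\chi_i(I)$ change by $\lsn\eps^{31}$ in $\ell_1$ norm, and they multiply terms $(c_I-1)^2\lsn\eps^{40}$. There are at most $M\lsn\eps^{-33}$ increments, so they also cost $\lsn\eps^{27}$ in total.

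Thus $W^{t+1}\lsn\eps^{27}$, and $t+1$ is good. Finally, \eqref{eq:budget} and $\omega\ge\omega(0)>0$ show that $T$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:local}(2) at time $T$ with $\tau_k=\Lambda-1+1/n$. It gives
\[\Gap(\pi^T)\ge\cG(\chi_k,x^T)\gsn\kappa\,\omega(\Lambda)\eps^{20}=\eta\kappa^2\eps^{80}.\]
Since $K$ is an absolute constant and $d$ is polynomial in $n$, the gap is at least $\eta n^{-C}$.

To see that $T$ is large, use \eqref{eq:fejer} with $i=0$. At good times $\nm{\xi^t}\le1$, so \eqref{eq:gain} gives $-\cG(\chi_0,x^t)\le\kappa\omega(0)$. Hence $V_0^T\le O(\eps^{120})+2\eta\kappa\omega(0)T$. On the other hand $\tilde\xi^T$ is within $n^{O(1)}\eps^{13}$ of $\gamma(\Lambda-1)$, so $V_0^T\ge D^T(0)\ge\eps^{20}$. Since $\omega(0)\le e^{-2n}\eps^{60}$, we conclude that $T\ge2^n$.
\end{proof}

At every binary decision the stored vector stays close to $(\frac12,\frac12)$ up to time $T$. So the example does not rely on a large accumulated regret, unlike that of \citet{cai24}.

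\section{Convergence Properties of \excfr{} and \spcfr}\label{sec:upper}

We now consider an arbitrary game, an arbitrary initial profile, and an admissible step size. The analysis of \citet{cai25} needs a Minty point with every block in $\Delta_\ge$. An equilibrium plan has zero blocks wherever its owner does not go, so no rescaling of it qualifies. We instead charge the movement at $I$ either to the multipliers $\nu^t_I$ or to the probability of reaching $I$, whichever is smaller. For a horizon $T$, let
\[P=\sum_{t<T}(\delta^t)^2,\qquad Q_I=\sum_{t<T}(e^t_I)^2,\qquad N_I=\sum_{t<T}\nu^t_I .\]

\begin{lemma}\label{lem:account}
For every $T\ge1$, every $I$ and every plan $\pi'$:
\begin{enumerate}[nosep]
\item $\nm{w^T_I}^2\le2+P$ and $Q_I\lsd1+N_I+\eta^2P$.
\item $P\lsd1+\sum_J\min\{N_J,\sum_{t<T}\pi^t(J)\}$.
\item $\sum_J\pi'(J)N_J-\eta\sum_{t<T}\ip{F(z^t),\pi'}\lsd\sqrt{1+P}$.
\end{enumerate}
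\end{lemma}

\begin{proof}
Admissibility gives $\Xi^t_I\le\frac18\big((\delta^t)^2+(e^t_I)^2+(e^{t-1}_I)^2\big)$. Sum Lemma~\ref{lem:step}(2) with $u=0$, starting from the last time up to $T$ at which $\nm{w_I}_1=1$. No multiplier appears, and we get the first bound. Summing from time $0$ and using Lemma~\ref{lem:step}(3) gives the second.

Since $\pi^t(J)\le1$ and $e^t_J\le1$, we have $P\lsd\sum_J\min\{Q_J,\sum_t\pi^t(J)\}$. Insert the bound on $Q_J$ and absorb the term $\eta^2P$ to get part 2.

By Lemma~\ref{lem:step}(1), $w^T_J\ge N_J\one-\eta\sum_{t<T}F_J(z^t)$. Taking the inner product with $\pi'_J$ and summing over $J$ gives part 3.
\end{proof}

The next lemma says that when the plans move slowly, each information set moves towards a best response, whether or not its owner reaches it. Its proof is in Appendix~\ref{app:improve}.

\begin{lemma}\label{lem:improve}
There are numbers $0\le U^t\lsd1$, for $t\ge-1$, such that for all $t\ge0$,
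\[
\Gap(\pi^t)\le U^t\lsd\frac1\eta\sum_Ie^t_I,\qquad U^t+\sum_I\frac{(e^t_I)^2}{\nm{z^t_I}_1}\le U^{t-1}+d^{O(1)}\delta^t .
\]
\end{lemma}

\subsection{Convergence of the Iterates}

\begin{theorem}[Last-Iterate Convergence]\label{thm:asym}
In every two-player zero-sum game with perfect recall and payoffs in $[-1,1]$, and for every initial profile and admissible $\eta$, the plans $\pi^t$ of \excfr{} and \spcfr{} converge to a Nash equilibrium.
\end{theorem}

\begin{proof}
A solvable linear program has a primal-dual optimal pair in which each sign-constrained variable that equals zero has a positive complementary slack \citep{goldman}. Apply this to the sequence-form program to get an equilibrium $\pi^\star=(x^\star,y^\star)$. For any plan $\pi=(x,y)$, the quantity $x^\top Ay^\star-x^{\star\top}Ay$ is the inner product of $\pi$ with these slacks. Let $\mathcal C=\{I:\pi^\star(I)>0\}$. Then for some $c>0$ and all $\pi$,
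\begin{equation}\label{eq:strict}
x^\top Ay^\star-x^{\star\top}Ay\ge c\sum_{I\notin\mathcal C}\pi(I).
\end{equation}
In particular, every equilibrium vanishes outside $\mathcal C$.

\textbullet\ \emph{Boundedness.} In this proof $O(\cdot)$ may depend on the game and on $\eta$. Apply Lemma~\ref{lem:account}(3) to $\pi^\star$, and use \eqref{eq:minty} and \eqref{eq:strict}. We get $N_I=O(\sqrt{1+P})$ for $I\in\mathcal C$, and $\sum_{t<T}\pi^t(I)=O(\sqrt{1+P})$ for $I\notin\mathcal C$. Part 2 of that lemma gives $P=O(\sqrt{1+P})$, so $P$ is bounded uniformly in $T$. Thus $\delta^t\to0$ and the states are bounded. Moreover $\nu^t_I$, $(e^t_I)^2$ and $\Xi^t_I$ are summable for $I\in\mathcal C$.

\textbullet\ \emph{The gap vanishes.} Lemma~\ref{lem:improve} now gives $U^t+c'(U^t)^2\le U^{t-1}+o(1)$ for some $c'>0$. Taking upper limits shows that $U^t\to0$. So the plan of every limit point of $z^t$ is an equilibrium.

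\textbullet\ \emph{The limit is unique.} We adapt the limit-point argument of \citet{cai25}. For $I\in\mathcal C$ we have $z^t_I-w^t_I\to0$. Also $\nm{w^t_I}^2$ converges, because it increases by at most $2\nu^t_I+\Xi^t_I$ per step. For every equilibrium $\pi'$, the sequence $\ip{w^t,\pi'}$ is nondecreasing by Lemma~\ref{lem:step}(1) and \eqref{eq:minty}, so it converges too.

Let $\hat z,\tilde z$ be two limit points of $z^t$, and let $\hat\pi$ be the plan of $g(\hat z)$. Then $\nm{\hat z_I}=\nm{\tilde z_I}$ on $\mathcal C$, and
\[
0=\ip{\hat z-\tilde z,\hat\pi}=\sum_{I\in\mathcal C}\frac{\hat\pi(I)}{2\nm{\hat z_I}_1}\nm{\hat z_I-\tilde z_I}^2 .
\]
So $\hat z_I=\tilde z_I$ wherever $\hat\pi(I)>0$. By induction from the roots, the two plans coincide.
\end{proof}

\subsection{Best-Iterate Convergence Rate}

The constants in the last proof depend on the smallest positive reach probability and on $c$. To remove both, we compare with the average plan.

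\begin{theorem}[Best-Iterate Rate]\label{thm:best}
There is an absolute constant $C$ such that, under the assumptions of Theorem~\ref{thm:asym}, for every $T\ge1$,
\[
\min_{t<T}\Gap(\pi^t)\le\frac1T\sum_{t<T}\Gap(\pi^t)\le\frac{d^{C}}{\eta\,T^{1/12}} .
\]
\end{theorem}

\begin{proof}
Let $\bar\pi=\frac1T\sum_{t<T}\pi^t$. By \eqref{eq:minty}, $\sum_{t<T}\ip{F(z^t),\bar\pi}=0$. Lemma~\ref{lem:account}(3) gives $\bar\pi(I)N_I\lsd\sqrt{1+P}$. Bound each minimum in part 2 of that lemma by the geometric mean. This gives $P\lsd\sqrt T(1+P)^{1/4}$, and therefore
\[P\lsd T^{2/3},\qquad\sum_{t<T}\delta^t\le\sqrt{TP}\lsd T^{5/6}.\]

Fix $I$, and call $t$ \emph{light} if $\nm{z^t_I}\le3$ and \emph{heavy} otherwise. By Lemma~\ref{lem:improve}, the light times contribute $\lsd T^{5/6}$ to $Q_I$.

For the heavy times, let $\beta^t=[\nm{w^t_I}^2-1]^+$. If $\nu^t_I>0$ then $\beta^{t+1}=0$. Otherwise Lemma~\ref{lem:step}(2) with $u=0$ gives $\beta^{t+1}\le\beta^t+\Xi^t_I$. At a heavy time $\nm{w^t_I},\nm{w^{t+1}_I}\ge2$, so $\beta^{t+1}\le\beta^t+\Xi^t_I-\frac12(e^t_I)^2$. As $\beta^0=0$, the heavy times contribute at most $2\sum_{t<T}\Xi^t_I\lsd\eta^2(P+Q_I)$.

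By admissibility, $Q_I\lsd T^{5/6}$. Lemma~\ref{lem:improve} and Cauchy--Schwarz now give
\[\sum_{t<T}\Gap(\pi^t)\lsd\frac1\eta\sum_I\sqrt{TQ_I}\lsd\frac{T^{11/12}}\eta.\qedhere\]
\end{proof}

\section{Conclusions}

With admissible step sizes, smoothed regret matching keeps two of its matrix-game properties inside CFR: the plans converge, and the best iterate converges at a polynomial rate. The last iterate has no rate that is polynomial in both the game size and the accuracy. Since this failure also occurs with local EG and OG steps, a good last-iterate rate for the local learner does not imply one for CFR.

Our lower bound uses a growing tree and an inverse-polynomial gap. We do not know the worst-case rate on a fixed tree, and we have no matching upper bound for the last iterate. We do not claim that the exponent $1/12$ is optimal. Our proofs do not cover alternating updates, restarts, or unsmoothed predictive CFR$^+$.

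\begin{thebibliography}{99}\small
\bibitem[Bowling et al.(2015)]{bowling} M. Bowling, N. Burch, M. Johanson, O. Tammelin. Heads-up limit hold'em poker is solved. \emph{Science}, 2015.
\bibitem[Cai et al.(2022)]{cai22} Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. \emph{NeurIPS}, 2022.
\bibitem[Cai et al.(2024)]{cai24} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. \emph{NeurIPS}, 2024.
\bibitem[Cai et al.(2025a)]{cai25} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. \emph{ICLR}, 2025. arXiv:2311.00676.
\bibitem[Cai et al.(2025b)]{caisep} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games. Preprint, 2025.
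\bibitem[Colliander et al.(2010)]{ckstt} J. Colliander, M. Keel, G. Staffilani, H. Takaoka, T. Tao. Transfer of energy to high frequencies in the cubic defocusing nonlinear Schr\"odinger equation. \emph{Invent. Math.}, 2010.
\bibitem[Debrunner and Flor(1964)]{debrunner} H. Debrunner, P. Flor. Ein Erweiterungssatz f\"ur monotone Mengen. \emph{Arch. Math.}, 1964.
\bibitem[Farina et al.(2019)]{farina19} G. Farina, C. Kroer, T. Sandholm. Optimistic regret minimization for extensive-form games via dilated distance-generating functions. \emph{NeurIPS}, 2019.
\bibitem[Farina et al.(2021)]{farina21} G. Farina, C. Kroer, T. Sandholm. Faster game solving via predictive Blackwell approachability: connecting regret matching and mirror descent. \emph{AAAI}, 2021.
\bibitem[Farina et al.(2023)]{farina23} G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo. Regret Matching$^+$: (in)stability and fast convergence in games. \emph{NeurIPS}, 2023.
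\bibitem[Goldman and Tucker(1956)]{goldman} A. J. Goldman, A. W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}, 1956.
\bibitem[Gorbunov et al.(2022)]{gorbunov} E. Gorbunov, A. Taylor, G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. \emph{NeurIPS}, 2022.
\bibitem[Hoda et al.(2010)]{hoda} S. Hoda, A. Gilpin, J. Pe\~na, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. \emph{Math. Oper. Res.}, 2010.
\bibitem[Lee et al.(2021)]{lee} C.-W. Lee, C. Kroer, H. Luo. Last-iterate convergence in extensive-form games. \emph{NeurIPS}, 2021.
\bibitem[Li and Huang(2026)]{lihuang} B. Li, L. Huang. Linear last-iterate convergence of single-call scale-invariant regret matching. arXiv:2611.36410, 2026.
\bibitem[Liu et al.(2023)]{liu} M. Liu, A. Ozdaglar, T. Yu, K. Zhang. The power of regularization in solving extensive-form games. \emph{ICLR}, 2023.
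\bibitem[Nguyen et al.(2026)]{nguyen} A. D. Nguyen, I. Anagnostides, B. H. Zhang, T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin} A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.
\bibitem[Sullins and Kash(2026)]{sullins} M. Sullins, I. A. Kash. IR-PRM+ with previous-utility prediction: constant regret and best-iterate convergence. arXiv:2610.19016, 2026.
\bibitem[Tammelin(2014)]{tammelin} O. Tammelin. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042, 2014.
\bibitem[Tao(2016)]{tao} T. Tao. Finite time blowup for an averaged three-dimensional Navier--Stokes equation. \emph{J. Amer. Math. Soc.}, 2016.
\bibitem[von Stengel(1996)]{vonstengel} B. von Stengel. Efficient computation of behavior strategies. \emph{Games Econ. Behav.}, 1996.
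\bibitem[Zhang et al.(2025)]{zhang} B. H. Zhang, I. Anagnostides, T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: bridging theory and practice in zero-sum games. arXiv:2510.04407, 2025; version of February 2026.
\bibitem[Zinkevich et al.(2007)]{zinkevich} M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. \emph{NeurIPS}, 2007.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Write $w,z,w^+,F,\hat F,\nu$ for $w^t_I,z^t_I,w^{t+1}_I,F_I(z^t),\hat F^t_I,\nu^t_I$. Part 1 is the optimality condition of the projection.

Part 1 gives the first inequality below for every $u\ge0$. The second holds because $z$ is a projection and $w^+$ is feasible:
\[
\ip{w-\eta F-w^+,u-w^+}\le\nu(1-\nm u_1),\qquad\ip{w-\eta\hat F-z,w^+-z}\le0 .
\]
Add them, expand the inner products into squared distances, and use $\ip{F,z}=0$. This gives
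\[
\nm{w^+-u}^2+(e^t_I)^2\le\nm{w-u}^2+2\eta\ip{F,u}+2\nu(1-\nm u_1)+2\eta\ip{\hat F-F,w^+-z}.
\]
The last term is at most $\Xi^t_I+\frac12\nm{w^+-z}^2$, which proves part 2.

For part 3, note that $\nm{g(u)-g(u')}_1\le2\nm{u-u'}_1$ on $\Delta_\ge$. Telescoping the products that define a plan gives, for any two profiles,
\[\nm{\pi-\pi'}_1\le d\sum_J\pi(J)\nm{\sigma_J-\sigma'_J}_1.\]
Both $m^t_J$ and $z^{t-1}_J$ are within $e^t_J+e^{t-1}_J$ of $z^t_J$. Hence $\pi^{t-1}$ and the plan of $g(m^t)$ are within $d^{O(1)}\delta^t$ of $\pi^t$. The vectors $\ell^t_I$ and $\hat\ell^t_I$ differ only through the opponent's plan, which proves the first bound. The second follows from $\nm{F-\hat F}\lsd\nm{\ell^t_I-\hat\ell^t_I}+\nm{z^t_I-m^t_I}$.

Part 4 follows from $\nm{z-w}\le\eta\nm{\hat F}$ and $\nm{w^+-z}\le\eta\nm{F-\hat F}$, since the entries of $F$ and $\hat F$ are bounded by twice the largest absolute payoff. \qed

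\section{Proof of Lemma~\ref{lem:improve}}\label{app:improve}

Define the local improvement and the size of the correction step by
\[\iota^t_I=\ip{\sigma^{t-1}_I-\sigma^t_I,\ell^t_I},\qquad k^t_I=\nm{w^{t+1}_I-z^t_I},\qquad k^{-1}_I=0.\]
Let $\iota^t=\sum_I|\iota^t_I|$ and $k^t=\sum_Ik^t_I$. The points $w^t_I,m^t_I,z^{t-1}_I$ are within $k^{t-1}_I$ of one another.

\paragraph{Local bounds.} The vector $F_I(z^t)-\hat F^t_I$ differs from $\iota^t_I\one$ by $\lsd\delta^t+k^{t-1}_I$. Projections are nonexpansive, so
\begin{equation}\label{eq:k}
k^t\lsd\eta(\delta^t+k^{t-1}+\iota^t).
\end{equation}
Next, let $G=f(g(w^t_I),\ell^t_I)$. Then $\nm{\hat F^t_I-G}\lsd\delta^t+k^{t-1}_I$, and
\[-\ip{G,z^t_I-w^t_I}=\nm{z^t_I}_1\ip{g(w^t_I)-\sigma^t_I,\ell^t_I}.\]
The last inner product differs from $\iota^t_I$ by $\lsd k^{t-1}_I$. The projection that defines $z^t_I$ gives $\nm{z^t_I-w^t_I}^2\le-\eta\ip{\hat F^t_I,z^t_I-w^t_I}$. Since $\nm{z^t_I-w^t_I}\le1\le\nm{z^t_I}_1$, we obtain
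\begin{equation}\label{eq:iota}
\iota^t_I\ge\frac{\nm{z^t_I-w^t_I}^2}{\eta\nm{z^t_I}_1}-d^{O(1)}(\delta^t+k^{t-1}).
\end{equation}

\paragraph{The potential.} Let $R^t_I\in[0,2]$ be $\ip{\sigma^t_I,\ell^t_I}$ minus the least counterfactual loss that the owner can obtain from $I$ on, against the opponent's plan at time $t$. Let $R^t=\sum_IR^t_I$. The sum over root information sets alone is the duality gap, so $\Gap(\pi^t)\le R^t$.

By \eqref{eq:decomp}, $R^t_I$ is at most the sum over $J\succeq I$ of the largest entry of $-F_J(z^t)$. Lemma~\ref{lem:step}(1) gives $-\eta F_J(z^t)\le w^{t+1}_J-w^t_J$. Hence $R^t\lsd\eta^{-1}\sum_Je^t_J$.

To compare $R^{t-1}_I$ with $R^t_I$, first update the opponent's plan, which costs $\lsd\delta^t$. Then update the owner's strategy and apply \eqref{eq:decomp}:
\[
R^t_I\le R^{t-1}_I+d^{O(1)}\delta^t-\sum_{J\succeq I}\pi^{t-1}(I\to J)\,\iota^t_J .
\]
The coefficient of $\iota^t_I$ is $1$. By \eqref{eq:iota}, the negative part of every $\iota^t_J$ is $\lsd\delta^t+k^{t-1}$. Summing over $I$, we find $1\le L_0=d^{O(1)}$ such that
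\[R^t\le R^{t-1}-\iota^t+L_0(\delta^t+k^{t-1}).\]

Let $U^t=R^t+4L_0k^t$. It satisfies $0\le U^t\lsd1$ and the first pair of inequalities in the lemma. For admissible $\eta$, \eqref{eq:k} gives $4L_0k^t\le\frac12(\delta^t+k^{t-1}+\iota^t)$. Therefore
\[U^t\le U^{t-1}-\tfrac12(\iota^t+k^{t-1})+(L_0+1)\delta^t .\]
Finally, \eqref{eq:k}, \eqref{eq:iota} and $(k^t_I)^2\le k^t_I$ give
\[\sum_I\frac{(e^t_I)^2}{\nm{z^t_I}_1}\le d^{O(1)}\eta\,(\iota^t+k^{t-1}+\delta^t)\le\tfrac12(\iota^t+k^{t-1}+\delta^t).\]
Adding the last two displays completes the proof. \qed

\end{document}
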